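\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate,fullpage,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\piSN}{\pi^{\mathrm{SN}}}

\begin{document}
\title{Optimal Sampling for the Surrogate-Augmented Estimator:\\ Sharp Hardness and a Leverage Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only $n$ of $N$ responses can be measured and a surrogate is recorded for every unit, a generalized linear model can be fitted by an augmented estimator. Shen and Ning choose its Bernoulli sampling probabilities by minimizing an upper bound on the A-optimality criterion, and ask for a better way. We study this question for finitely supported covariates and surrogates, with known conditional moments and positive conditional variances. Their probabilities are within a factor $N/n$ of optimal, and this factor is sharp. For every fixed sampling fraction it is NP-hard to guarantee any smaller constant, already for logistic regression with a real-valued surrogate. On the other hand, let $\tau$ be the sum of the $n$ largest leverages of the surrogate scores. A randomized algorithm finds $(1+\eps)$-optimal probabilities in polynomial time, with exponent $O(\lceil\tau\rceil/\eps^2)$. For $d$ covariates with leverages at most $C$ times their mean, this is an approximation scheme when $n/N=O(1/d)$. For every $a<1$ and a suitable $C=C(\eps)$, even the ratio $(1-\eps)N/n$ remains NP-hard when $n/N\le d^{-a}$.
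\end{abstract}

\section{Introduction}

In many studies the covariates are cheap and the response is expensive. A health system may hold records for all of its patients, for example, and be able to confirm a diagnosis by chart review for only a few of them. The investigator must then decide whom to review. For a generalized linear model (GLM) fitted by inverse probability weighting, the probabilities that minimize the trace of the asymptotic covariance have a closed form \citep{wang2018,zhang2021}.

The records often contain an error-prone surrogate for the response. The augmented estimator of \citet{chen2000} and \citet{tong2020} fits a working model to the surrogate on both the subsample and the full data, and uses the difference of the two fits as a control variate. It is closely related to the optimal regression estimator of \citet{montanari1987}. \citet{shen2025} pose the A-optimal design problem for this estimator. Its covariance is a Schur complement in which every block depends on the design. They minimize the trace of the leading block instead, and their conclusion asks whether there is a better solution.

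Earlier results address neighboring problems. Closed forms are available when the control variate does not depend on the design, as for generalized raking \citep{chen2022,yang2025} and the semiparametric efficiency bound \citep{wang2023}. In mixture importance sampling, the variance is jointly convex in the mixture weights and the control variate coefficients \citep{he2014}. The finite population correction destroys that convexity here. \citet{imberg2023} give an iterative method for nonlinear design criteria, and \citet{kluger2026} give an approximately greedy multiwave rule for an augmented estimator. Hardness results for A-optimality \citep{nikolov2022,bansal2026} concern the selection of a subset, whose continuous relaxation is convex. We know of no earlier hardness result or approximation scheme for the criterion of Shen and Ning.

We determine how much can be gained and when the gain can be computed. The probabilities of Shen and Ning lose at most a factor $N/n$, and the loss can be arbitrarily close to this (Theorem~\ref{t1}). For a fixed sampling fraction and real-valued surrogates, no polynomial-time rule has a smaller worst-case constant unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{t3}). Nevertheless, the optimum has a randomized approximation scheme, in any dimension, whenever the $n$ largest leverages of the surrogate scores have a bounded sum (Theorem~\ref{t2}). For balanced leverages this condition reads $nd=O(N)$, and relaxing it by any power of $d$ restores the hardness (Theorem~\ref{t4}). Exact optimization is NP-hard even when the sum is at most one (Theorem~\ref{t5}). All these results concern the asymptotic criterion, with the required conditional moments given.

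\section{Set up}

Let $Y$ be the response, $X\in\mathbb R^d$ the covariates and $S$ the surrogate. Given $X$, the response follows a canonical GLM with cumulant function $b_1$, parameter $\beta_0$ and information matrix $I(\beta_0)$. The working GLM for $S$ has cumulant function $b_2$ and limiting parameter $\gamma_0$. Put
\[
\psi=I(\beta_0)^{-1}\{Y-b_1'(\beta_0^TX)\}X,\qquad u=\{S-b_2'(\gamma_0^TX)\}X .
\]
The working model may also use other covariates, so we write $q$ for the dimension of $u$. All our lower bounds use the same covariates in both models, and so have $q=d$.

Let $\rho=n/N\in(0,1)$. A \emph{design} is a function $\pi(S,X)\in(0,1]$ with $E\pi\le\rho$. Each unit is labeled independently with probability $\pi$. Let $\hat\beta_n,\hat\gamma_n$ be the weighted fits on the labeled units, and let $\hat\gamma_N$ be the full-data fit. The augmented estimator is
\[
\hat\beta_A=\hat\beta_n-\hat\Sigma_{12}\hat\Sigma_{22}^{-1}(\hat\gamma_n-\hat\gamma_N).
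\]
The information matrix of the working model cancels from its asymptotic covariance. Scaled by $N$, the criterion of \citet{shen2025} is therefore $V(\pi)=\tr(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})$, evaluated with
\[
\Sigma_{11}=E(\psi\psi^T/\pi),\qquad \Sigma_{12}=E\{(\pi^{-1}-1)\psi u^T\},\qquad \Sigma_{22}=E\{(\pi^{-1}-1)uu^T\}.
\]
Completing the square gives
\begin{equation}\label{crit}
V(\pi)=V_0+W(\pi),\qquad V_0=E\|\psi\|^2,\qquad W(\pi)=\min_{B\in\mathbb R^{d\times q}}E\{(\pi^{-1}-1)\|\psi-Bu\|^2\}.
\end{equation}
Here $V_0$ is the value when every unit is labeled, and $W$ is the price of subsampling. We use \eqref{crit} also when $\Sigma_{22}$ is singular. This does not change the infimum, since $W(c\pi)\to W(\pi)$ as $c\uparrow1$. Write $V^*(\rho)$ and $W^*(\rho)$ for the minima over designs.

Throughout, $(S,X)$ takes $M$ values, called cells, with probabilities $p_i>0$. The main example is the empirical distribution of the $N$ units. In cell $i$, let $u_i$ be the value of $u$, let $\mu_i$ be the conditional mean of $\psi$, and let $\sigma_i^2$ be the trace of its conditional covariance. The input $P$ consists of the rational data $p_i,u_i,\mu_i,\sigma_i^2$ and $\rho$, and $|P|$ is its length in bits. We always assume:
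\begin{enumerate}[(i)]
\item $E(uu^T)$ is nonsingular;
\item $\sigma_i>0$ for every cell.
\end{enumerate}
An algorithm has \emph{ratio} $c$ if it returns a design with $V(\pi)\le cV^*(\rho)$. For a rational design, $V(\pi)$ can be evaluated exactly in polynomial time.

Define the leverages and the \emph{leverage of the budget} by
\[
h_i=u_i^T\{E(uu^T)\}^{-1}u_i,\qquad \tau=\max\{E(th):0\le t\le1,\ Et\le\rho\}.
\]
For an empirical distribution and integer $n$, $\tau$ is the sum of the $n$ largest diagonal entries of the hat matrix of the $u_i$. It is computed by sorting and needs no responses. Since $Eh=q$,
\begin{equation}\label{tau}
\rho q\le\tau\le\min\{q,\ \rho\max_ih_i\}.
\end{equation}

\section{Algorithm and Approximation Properties}

\subsection{Efficiency of the Existing Weights}

For a fixed matrix $B$, put
\begin{equation}\label{piB}
r_i(B)=(\sigma_i^2+\|\mu_i-Bu_i\|^2)^{1/2},\qquad \pi_i(B)=\min\{1,r_i(B)/\lambda\},
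\end{equation}
where $\lambda$ is chosen so that $E\pi(B)=\rho$. This truncated Neyman allocation is the best design for the given $B$. The probabilities of Shen and Ning, truncated at one if necessary, are $\piSN=\pi(0)$.

\begin{theorem}\label{t1}
We always have $V_0\le V^*(\rho)\le V(\piSN)\le V_0/\rho$. For every $\rho\in(0,1)$, the supremum of $V(\piSN)/V^*(\rho)$ is $1/\rho$, already for logistic regression with $d=1$ and a real-valued surrogate.
\end{theorem}

Uniform sampling obeys the same upper bound. The loss arises because a cell with $\pi_i=1$ drops out of the regression in \eqref{crit}. A good design can therefore spend labels on removing the cells in which the control variate fits badly. Finding these cells is a problem of regression with outliers.

\subsection{General Algorithm}

Algorithm~1 produces a list of matrices $B$ and returns the best of the designs $\pi(B)$. For $\eps\in(0,1]$, set
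\[
\kappa=\lceil\tau\rceil,\quad \Lambda=\kappa/\rho,\quad s=\lceil16\log(4q)\rceil,\quad G=20\sqrt{\kappa\rho},\quad T=\lceil10^6\kappa/\eps^2\rceil .
\]
Let $\mathcal G=\{2^j:j\in\mathbb Z,\ |j|\le b\}$, where $b$ is a sufficiently large fixed polynomial in $|P|$. Write $\|B\|_Q^2=\tr(BQB^T)$.

\begin{algorithm}[H]
\caption{Sampling Probabilities for the Augmented Estimator}
\begin{enumerate}
\item If $q\le6\kappa$, start with an empty sample. Otherwise draw $sq$ cells independently with probabilities $p_ih_i/q$, and give each draw the weight $c=1/(sh_i)$.

\item Try every $F\in\mathcal G$ and every way of adding $24\kappa$ cells to the sample, with repetitions allowed. Each added cell has a weight $c=1/(16g^2\Lambda)$ with its own $g\in\mathcal G$. Summing over the enlarged sample, put $Q=\sum c\,uu^T$. If $Q$ is nonsingular, put
\[
A_0=\Big(\sum c\,\mu u^T\Big)Q^{-1},\quad a_i=(u_i^TQ^{-1}u_i)^{1/2},\quad \cL=\{i:a_i\le4\sqrt\Lambda\},\quad \alpha=\frac{6F}{G\sqrt{\rho T}} .
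\]

\item For each such choice, try every sequence of $T$ signs and $T$ cells $i_j$ with $a_{i_j}>0$. For $j=0,\dots,T-1$, compute
\[
B_j=\arg\min_B\Big[E\{\one_{\cL}\,r(B)\}+\frac{\|B-A_j\|_Q^2}{2\alpha}\Big],\qquad
A_{j+1}=B_j\pm\frac{\alpha G}{a_{i_j}}\nabla r_{i_j}(B_j)Q^{-1}.
\]

\item Repeat Steps 1--3 independently $\lceil4e^{6s\kappa}\rceil$ times. Among all the designs $\pi(B_j)$, return the design $\hat\pi$ with the smallest $W$.
\end{enumerate}
\end{algorithm}

The draws in Step 1 are computational and use no labels. As in random sample consensus \citep{fischler1981}, they are repeated until they miss the outlying cells. Such a sample determines $B$ well in all but $O(\kappa)$ directions. Step 2 repairs these directions by the exchange argument of D-optimal design \citep[see][]{madan2019}. Step 3 is an incremental proximal method \citep{bertsekas2011} in which the unknown part of the gradient is guessed one cell at a time, in the spirit of \citet{barman2015}. The main point of the analysis is that the number of guesses depends only on $\kappa$ and $\eps$.

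\subsection{Near-Optimality of $\hat\pi$}

\begin{theorem}\label{t2}
For every input satisfying (i) and (ii), and every $\eps\in(0,1]$, Algorithm~1 can be implemented in time $|P|^{O(\lceil\tau\rceil/\eps^2)}$. With probability at least $3/4$, it returns a design with $E\hat\pi\le\rho$ and
\[
W(\hat\pi)\le(1+\eps)W^*(\rho),\qquad\text{and hence}\qquad V(\hat\pi)\le(1+\eps)V^*(\rho).
\]
\end{theorem}

No extra budget is used, and the exponent involves no condition number. By \eqref{tau}, the time is polynomial for fixed $\eps$ if $q$ is bounded. It is also polynomial in any dimension if $\max_ih_i=O(q)$ and $nq=O(N)$.

In practice $\mu_i$ and $\sigma_i$ are estimated from a pilot sample. Suppose that $\|\hat\mu_i-\mu_i\|^2+(\hat\sigma_i-\sigma_i)^2\le\delta^2\sigma_i^2$ for all $i$, with $\delta<1$ and the $u_i$ unchanged. Then every $r_i(B)$ has relative error at most $\delta$, and the guarantee is multiplied by at most $(1+\delta)^2/(1-\delta)^2$.

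\section{Lower Bounds}

We use two classes of populations. In both, $Y$ follows a correctly specified logistic regression with an intercept. In the \emph{real class}, $S$ is real-valued and the working model is least squares, with a correct conditional mean. In the \emph{binary class}, $S\in\{0,1\}$ follows a correctly specified logistic working model. The dimension is part of the input, and all reductions are deterministic and take polynomial time.

\subsection{Fixed Sampling Fraction}

\begin{theorem}\label{t3}
Fix a rational $\eps\in(0,1/4]$. For populations in the real class, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
\item $V^*(\eps)\le(1+\eps)V_0$;
\item $V^*(\rho)\ge(1-\eps)V_0/\rho$ for every $\rho\in(0,1)$.
\end{enumerate}
The same holds in the binary class, with the bound in (b) replaced by $\{(1-\eps)/\rho-1\}V_0$.
\end{theorem}

In case (a), labeling an $\eps$ fraction is almost as good as labeling everything. In case (b), no design at any budget does appreciably better than uniform sampling with the surrogate discarded.

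For fixed $\rho$, take $\eps\le\rho$ small. Then every constant ratio below $1/\rho=N/n$ is NP-hard to achieve, which matches Theorem~\ref{t1}. For binary surrogates, the same is true of every ratio below $N/n-1$. Extra labels do not remove the obstacle: with a larger fixed budget $\rho'<1$, it is NP-hard to guarantee $V\le cV^*(\rho)$ in the real class for any $c<1/\rho'$.

\subsection{Vanishing Sampling Fraction}

\begin{theorem}\label{t4}
For every rational $\eps\in(0,1/4]$ there is a constant $C$ with the following property. Consider inputs in the real class with $\rho\le1/4$ and $\max_ih_i\le Cd$. The problem of distinguishing $V^*(\rho)\le(1+\eps)V_0$ from $V^*(\rho)\ge(1-\eps)V_0/\rho$ is
\begin{enumerate}[(a)]
\item NP-hard even if $\rho\le d^{-a}$, for every fixed $a\in(0,1)$;
\item $\mathrm{W}[1]$-hard with parameter $\lceil\tau\rceil$.
\end{enumerate}
\end{theorem}

Thus the exponent $a=1$ is a threshold for inputs with balanced leverages and $\rho\le d^{-a}$. For $a\ge1$, Theorem~\ref{t2} gives every ratio $1+\eps$ in randomized polynomial time. For $a<1$, essentially nothing better than $N/n$ can be guaranteed unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Part (b) explains why $\tau$ occurs in the exponent in Theorem~\ref{t2}: a running time of the form $f(\lceil\tau\rceil)|P|^{O(1)}$ would give a fixed-parameter algorithm for finding cliques. Some approximation error is also unavoidable.

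\begin{theorem}\label{t5}
Finding an optimal design is NP-hard even in the binary class with $\tau\le1$. On these inputs, no algorithm achieves ratio $1+\eps$ in time polynomial in $|P|$ and $1/\eps$, unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$, for randomized algorithms).
\end{theorem}

\section{Conclusion}

Optimizing the full criterion can improve on the probabilities of \citet{shen2025} by a factor approaching $N/n$, and by no more. At a fixed sampling fraction, their rule already has the best worst-case ratio available in polynomial time, unless $\mathrm P=\mathrm{NP}$. When the leverage of the budget is bounded, almost all of the improvement can be computed.

These results have limits. The constants in Algorithm~1 are too large for practical use. The hard populations are worst cases, and their large gaps require probabilities close to one. Indeed, under a cap $\pi\le1-c$ we have $c/\pi\le\pi^{-1}-1\le1/\pi$, so a jointly convex problem gives ratio $1/c$. Finally, the lower bounds concern the estimator $\hat\beta_A$. An analyst who is willing to use $E(\psi\mid S,X)$ itself as the control variate has a closed-form design.

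We leave open the best dependence of the exponent on $\tau$ and $\eps$, the removal of randomness, and the exact worst-case constant for binary surrogates.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(1997)]{abss} Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54.
\bibitem[Arora et~al.(1998)]{almss} Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.
\bibitem[Bansal and Xu(2026)]{bansal2026} Bansal, N. and Xu, Y. (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.
\bibitem[Barman(2015)]{barman2015} Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. \emph{STOC}.
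\bibitem[Ben-Tal and Teboulle(1990)]{bental} Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139.
\bibitem[Bertsekas(2011)]{bertsekas2011} Bertsekas, D. (2011). Incremental proximal methods for large scale convex optimization. \emph{Math. Program.} 129.
\bibitem[Chen and Chen(2000)]{chen2000} Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{J. R. Stat. Soc. B} 62.
\bibitem[Chen and Lumley(2022)]{chen2022} Chen, T. and Lumley, T. (2022). Optimal sampling for design-based estimators of regression models. \emph{Stat. Med.} 41.
\bibitem[Downey and Fellows(1995)]{df} Downey, R. and Fellows, M. (1995). Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theor. Comput. Sci.} 141.
\bibitem[Feige(1998)]{feige} Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.
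\bibitem[Fischler and Bolles(1981)]{fischler1981} Fischler, M. and Bolles, R. (1981). Random sample consensus. \emph{Commun. ACM} 24.
\bibitem[Gonzalez(1985)]{gonzalez} Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theor. Comput. Sci.} 38.
\bibitem[Guruswami and Raghavendra(2009)]{gr} Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39.
\bibitem[He and Owen(2014)]{he2014} He, H. and Owen, A. (2014). Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.
\bibitem[Imberg et~al.(2023)]{imberg2023} Imberg, H., Axelson-Fisk, M. and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.
\bibitem[Kluger and Bates(2026)]{kluger2026} Kluger, D. and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.
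\bibitem[Lund and Yannakakis(1994)]{ly} Lund, C. and Yannakakis, M. (1994). On the hardness of approximating minimization problems. \emph{J. ACM} 41.
\bibitem[Madan et~al.(2019)]{madan2019} Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. \emph{COLT}.
\bibitem[Montanari(1987)]{montanari1987} Montanari, G. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{Int. Stat. Rev.} 55.
\bibitem[Nikolov et~al.(2022)]{nikolov2022} Nikolov, A., Singh, M. and Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Math. Oper. Res.} 47.
\bibitem[Raz(1998)]{raz} Raz, R. (1998). A parallel repetition theorem. \emph{SIAM J. Comput.} 27.
\bibitem[Shen and Ning(2025)]{shen2025} Shen, Y. and Ning, Y. (2025). Optimal sampling for generalized linear model under measurement constraint with surrogate variables. arXiv:2501.00972.
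\bibitem[Tong et~al.(2020)]{tong2020} Tong, J. et al. (2020). An augmented estimation procedure for EHR-based association studies accounting for differential misclassification. \emph{J. Am. Med. Inform. Assoc.} 27.
\bibitem[Tropp(2012)]{tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Wang et~al.(2018)]{wang2018} Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Am. Stat. Assoc.} 113.
\bibitem[Wang et~al.(2023)]{wang2023} Wang, R., Wang, Q. and Miao, W. (2023). A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.
\bibitem[Yang et~al.(2025)]{yang2025} Yang, J. et al. (2025). Optimal two-phase sampling designs for generalized raking estimators with multiple parameters of interest. arXiv:2507.16945.
\bibitem[Zhang et~al.(2021)]{zhang2021} Zhang, T., Ning, Y. and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. \emph{J. Comput. Graph. Stat.} 30.
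\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Notation}

Matrices carry the Frobenius norm and inner product, and $\succeq$ is the positive semidefinite order. We write $\one$ for the all-ones vector and $\one_{\mathcal A}$ for an indicator. Define
\[
w(B)=\min_\pi E\{(\pi^{-1}-1)r(B)^2\},\qquad \phi_\lambda(r)=\lambda^2-(\lambda-r)_+^2 ,
\]
so that $W^*(\rho)=\inf_Bw(B)$. For $r\ge0$, $\lambda>0$, $\pi\in(0,1]$ and $t\in[0,1]$, minimization in one variable gives
\begin{equation}\label{phi}
\phi_\lambda(r)\le(\pi^{-1}-1)r^2+\lambda^2\pi,\qquad \phi_\lambda(r)\le\lambda^2t^2+2\lambda(1-t)r .
\end{equation}
For $r>0$, both are equalities at $\pi=t=\min(1,r/\lambda)$. The first shows that $\pi(B)$ attains $w(B)$, and that
\begin{equation}\label{wB}
w(B)=E\phi_\lambda(r(B))-\lambda^2\rho
\end{equation}
for the $\lambda$ in \eqref{piB}.

\subsection*{Proof of Theorem \ref{t1} (Efficiency)}

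Clearly $W\ge0$. Comparing with the uniform design gives $W(\piSN)\le w(0)\le(1/\rho-1)V_0$. This proves the inequalities.

For sharpness, let $X=1$ and take independent variables $Y,\zeta,\xi$ as follows. The response $Y$ is a fair coin, $\zeta$ is a sign with mean $\theta=1-\delta$, and $\xi$ equals $K>1$ with probability $\nu<\rho$ and equals $1$ otherwise. Let $S=(2Y-1)\zeta\xi$, with the least squares working model. Then $\psi=2(2Y-1)$, $u=S$ and $V_0=4$. Since $\psi^2$ is constant, $\piSN=\rho$ and
\[
W(\piSN)=4(1/\rho-1)\{1-\theta^2(E\xi)^2/E\xi^2\}.
\]
As $K\to\infty$, we have $(E\xi)^2/E\xi^2\to\nu$. On the other hand, take $\pi=1$ when $|S|=K$ and $\pi=\rho-\nu$ otherwise. With $B=2$, this gives $W(\pi)\le8\delta/(\rho-\nu)$. Let $K\to\infty$ and then $\nu,\delta\to0$. \qed

\subsection*{Proof of Theorem \ref{t2} (Approximation Scheme)}

We first show that $w$ has a minimizer of moderate size. For positive weights, the least squares regression of $\mu$ on $u$ is a convex combination of the matrices that interpolate $\mu_i=Bu_i$ on $q$ cells with linearly independent $u_i$. This follows from Cramer's rule and the Cauchy--Binet formula \citep{bental}. By taking limits, the same polytope contains a minimizer for all nonnegative weights. Hence the continuous function $w$ attains $W^*(\rho)$ at a point $B^*$ of this polytope, and $\|B^*\|\le2^{\mathrm{poly}(|P|)}$. Put
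\[
r^*=r(B^*),\qquad t=\pi(B^*),\qquad f(B)=E\{(1-t)r(B)\},\qquad \Phi=f(B^*).
\]
The function $f$ is convex and differentiable, but the algorithm does not know it.

\begin{lemma}\label{l1}
For every $B$, we have $w(B)\le\{f(B)/\Phi\}^2\,W^*(\rho)$.
\end{lemma}

\begin{proof}
Let $\omega=\rho-Et^2=E\{t(1-t)\}$, which is positive because $t>0$ and $\rho<1$. By \eqref{phi} and \eqref{wB},
\[
w(B)\le2\lambda f(B)-\lambda^2\omega\le f(B)^2/\omega .
\]
At $B=B^*$ the first inequality is an equality. So is the second, since $(1-t)r^*=\lambda t(1-t)$ gives $\Phi=\lambda\omega$. Thus $W^*(\rho)=\Phi^2/\omega$.
\end{proof}

Let $F$ be the power of two with $\Phi\le F<2\Phi$. Let $g_i$ be the smallest power of two with
\[
g_i\ge\max\{1,\ \rho r_i^*/F,\ (h_i/\Lambda)^{1/2}\}.
\]
Since $\Phi\ge(1-\rho)\min_i\sigma_i$, the bound on $B^*$ shows that $F$ and all the $g_i$ belong to $\mathcal G$.

The algorithm is invariant under invertible linear changes of $u$. In the next two lemmas we may therefore assume $E(uu^T)=I$, so that $h_i=\|u_i\|^2$. The definition of $\tau$, applied to $\one_{\mathcal A}/j$, gives
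\begin{equation}\label{lev}
E(h\one_{\mathcal A})\le j\kappa\quad\text{whenever }\Pr(\mathcal A)\le j\rho\text{ and }j\ge1 .
\end{equation}
Also $\Pr(h>\Lambda)\le\rho$, since otherwise a multiple of $\one_{\{h>\Lambda\}}$ would give $\tau>\rho\Lambda=\kappa$. Hence $E(h\one_{\{h>\Lambda\}})\le\kappa$.

\begin{lemma}\label{l2}
Let $Q_0=\sum c\,uu^T$, summed over the sample of Step 1. With probability at least $e^{-6s\kappa}/2$, this sample satisfies $\sum c\,r^{*2}\le32F^2/\rho$, and $x^TQ_0x\ge\|x\|^2/4$ on a subspace $\cZ$ of codimension at most $6\kappa$.
\end{lemma}

\begin{proof}
If $q\le6\kappa$, take $\cZ=\{0\}$. Otherwise let $\cT=\{t>1/2\}\cup\{r^*>2F/\rho\}$. Markov's inequality, applied to $t$ and to $(1-t)r^*$, gives $\Pr(\cT)\le3\rho$. Thus $E(h\one_{\cT})\le3\kappa$ by \eqref{lev}. Outside $\cT$ we have $r^{*2}\le(4F/\rho)(1-t)r^*$, so
\[
E(r^{*2}\one_{\cT^c})\le4F^2/\rho .
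\]
One draw misses $\cT$ with probability $\bar p\ge1-3\kappa/q\ge1/2$. All the draws miss it with probability $\bar p^{\,sq}\ge e^{-6s\kappa}$. Condition on this event. The draws remain independent, and
\[
EQ_0=\bar p^{-1}E(uu^T\one_{\cT^c}),\qquad E\sum c\,r^{*2}\le8F^2/\rho .
\]
The first assertion therefore fails with conditional probability at most $1/4$.

The matrix $E(uu^T\one_{\cT})$ has trace at most $3\kappa$, so at most $6\kappa$ of its eigenvalues exceed $1/2$. Let $\cZ$ be spanned by the other eigenvectors. On $\cZ$ we have $EQ_0\succeq I/2$, and every summand of $Q_0$ has operator norm $1/s$.

The matrix Chernoff bound \citep{tropp} applies to a sum of independent positive semidefinite matrices of order at most $q$ and operator norm at most $R$. If the mean of the sum has least eigenvalue $\ell$, then the sum has least eigenvalue below $\ell/2$ with probability at most $qe^{-\ell/(8R)}$. For the compression of $Q_0$ to $\cZ$, this is at most $qe^{-s/16}\le1/4$.
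\end{proof}

\begin{lemma}\label{l3}
On the event of Lemma \ref{l2}, one of the choices in Step 2 has $Q$ nonsingular and satisfies
\[
\|A_0-B^*\|_Q\le D:=6F/\sqrt\rho,\qquad E\{|1-t-\one_{\cL}|\,a\}\le G .
\]
\end{lemma}

\begin{proof}
Put $\tilde u_i=u_i/(4g_i\sqrt\Lambda)$, so that $\|\tilde u_i\|^2\le1/16$. Choose a multiset $\cJ$ of $24\kappa$ cells that maximizes the determinant of $Q=Q_0+\sum_{j\in\cJ}\tilde u_j\tilde u_j^T$. Step 2 tries this choice. The determinant is positive, because $Q_0$ has nullity at most $6\kappa$ and the $u_i$ span $\mathbb R^q$.

Each added cell contributes at most $F^2/(16\kappa\rho)$ to $\sum c\,r^{*2}$. Since $A_0$ is the weighted least squares fit, Pythagoras' theorem gives
\[
\|A_0-B^*\|_Q^2\le\sum c\,\|\mu-B^*u\|^2\le(32+3/2)F^2/\rho\le D^2 .
\]

Next fix a cell $i$, and let $\cJ'$ be $\cJ$ with one more copy of $i$. Put $Q'=Q+\tilde u_i\tilde u_i^T$ and $\ell_j=\tilde u_j^TQ'^{-1}\tilde u_j$. Removing $j$ from $\cJ'$ multiplies $\det Q'$ by $1-\ell_j$. By maximality, $\ell_i\le\ell_j$ for every $j\in\cJ'$.

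Extend a $Q'$-orthonormal basis of $\cZ$ to a $Q'$-orthonormal basis $(e_l)$ of $\mathbb R^q$. Then
\[
\sum_{j\in\cJ'}\ell_j=\sum_l\sum_{j\in\cJ'}(e_l^T\tilde u_j)^2 .
\]
Each of the at most $6\kappa$ basis vectors outside $\cZ$ contributes at most $e_l^TQ'e_l=1$. For each $j$, the basis vectors in $\cZ$ together contribute
\[
\max\{(x^T\tilde u_j)^2:x\in\cZ,\ x^TQ'x\le1\}\le4\|\tilde u_j\|^2\le1/4 .
\]
It follows that $\ell_i\le6\kappa/(24\kappa+1)+1/4\le1/2$. The Sherman--Morrison formula gives $\tilde u_i^TQ^{-1}\tilde u_i=\ell_i/(1-\ell_i)\le1$. That is,
\[
a_i\le4g_i\sqrt\Lambda\quad\text{for every cell }i .
\]
If $i\notin\cL$, this forces $g_i>1$, and so $g_i\le2\rho r_i^*/F+2(h_i/\Lambda)\one_{\{h_i>\Lambda\}}$. Therefore
\[
E\{(1-t)a\one_{\cL^c}\}\le4\sqrt\Lambda\,(2\rho\Phi/F+2\kappa/\Lambda)\le16\rho\sqrt\Lambda .
\]
Also $E(ta\one_{\cL})\le4\rho\sqrt\Lambda$. The two bounds add up to $20\rho\sqrt\Lambda=G$.
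\end{proof}

Take the choice given by Lemma \ref{l3}, and change coordinates again so that $Q=I$. Then $\|\nabla r_i(B)\|\le\|u_i\|=a_i$. Put $f_{\cL}(B)=E\{\one_{\cL}r(B)\}$. By Lemma \ref{l3}, the gradient $\nabla(f-f_{\cL})(B_j)$ lies in the convex hull of the matrices $\pm G\nabla r_i(B_j)/a_i$ with $a_i>0$. One of these matrices, say $Z_j$, therefore satisfies
\[
\|Z_j\|\le G,\qquad\langle Z_j,B_j-B^*\rangle\ge\langle\nabla(f-f_{\cL})(B_j),B_j-B^*\rangle .
\]
Follow the branch of Step 3 on which $A_{j+1}=B_j-\alpha Z_j$ for all $j$. The first-order condition for $B_j$ is $A_j=B_j+\alpha\nabla f_{\cL}(B_j)$. Expanding both squared distances around $B_j$, and then using convexity of $f$, we get
\begin{align*}
\|A_{j+1}-B^*\|^2-\|A_j-B^*\|^2&\le-2\alpha\langle Z_j+\nabla f_{\cL}(B_j),B_j-B^*\rangle+\alpha^2G^2\\
&\le-2\alpha\{f(B_j)-\Phi\}+\alpha^2G^2 .
\end{align*}
Sum over $j$ and use $\alpha=D/(G\sqrt T)$. This gives
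\[
\min_{j<T}f(B_j)-\Phi\le DG/\sqrt T=120F\sqrt{\kappa/T}\le\eps\Phi/4 .
\]
By Lemma \ref{l1}, some $B_j$ has $W(\pi(B_j))\le w(B_j)\le(1+\eps/4)^2W^*(\rho)$. The event of Lemma \ref{l2} occurs in at least one repetition with probability at least $1-e^{-2}>3/4$.

There are $(2q)^{O(\kappa)}$ repetitions, at most $|\mathcal G|(M|\mathcal G|)^{24\kappa}$ choices in Step 2, and at most $(2M)^T$ branches in Step 3. Their product is $|P|^{O(\kappa/\eps^2)}$.

It remains to account for rounding. The proximal map is nonexpansive in $\|\cdot\|_Q$. By (ii), the map from $B_j$ to $A_{j+1}$ is Lipschitz with constant $2^{\mathrm{poly}(|P|)}$. Each proximal problem is strongly convex, so the ellipsoid method locates its solution to $\mathrm{poly}(|P|,T)$ bits in time $\mathrm{poly}(|P|,T)$. This precision gives rational approximations to all the $r_i(B_j)$ with relative error at most $\eps/100$. Applying \eqref{piB} exactly to these approximations, by sorting, gives a feasible rational design. The extra loss is at most a factor $\{(1+\eps/100)/(1-\eps/100)\}^2$, whose product with $(1+\eps/4)^2$ is at most $1+\eps$. \qed

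\subsection*{Proof of Theorem \ref{t3} (Fixed Sampling Fraction)}

Let $H$ be a $0$--$1$ matrix with $m$ columns. A set of columns is a \emph{cover} if every row has a one in some column of the set. It is an \emph{exact cover} if its columns sum to $\one$. Let $k^*$ be the smallest size of a cover. Following \citet{abss}, we encode covers as sparse solutions of a linear system. Random combinations of equations are used for amplification by \citet{gr}. Here we combine them at many scales, so that a wrong control variate is almost always either negligible or enormous.

\paragraph{The population.} The construction has an integer parameter $L\ge1$ and rational parameters $\eta\in(0,1/10]$ and $\Delta\in(0,1)$. Put
\begin{gather*}
J=\lceil(L+1)/\eta\rceil,\qquad U=1+1/\Delta,\qquad K=\lceil4(L+1)mU/\eta\rceil,\\
\delta=\eta\Delta/3,\qquad\theta=1-\delta,\qquad\Gamma=K^J\lceil(m+1)/\delta\rceil .
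\end{gather*}
Let $\mathcal N=\{(x_0,x)\in\mathbb R^{1+m}:Hx=x_0\one\}$. Compute a rational matrix whose columns form an orthogonal basis of $\mathcal N$ with lengths in $[1,2]$. Denote its rows by $c_0^T,\dots,c_m^T$.

Take the following independent variables:
\begin{itemize}
\item a fair coin $Y$, and a sign $\zeta$ with mean $\theta$;
\item indices $j_1,\dots,j_L$, uniform on $\{1,\dots,m\}$;
\item multipliers $\xi_1,\dots,\xi_L$, uniform on $\Xi=\{\pm K,\pm K^2,\dots,\pm K^J\}$;
\item a multiplier $\xi_0$, uniform on $\Xi$ for the real class and on $\{\pm1\}$ for the binary class.
\end{itemize}
Define
\[
\tilde Y=(2Y-1)\zeta,\qquad v=c_0+\sum_{l=1}^L\xi_lc_{j_l},\qquad X=(1,\ \Gamma v/\xi_0).
\]
Let $S=\tilde Y\xi_0$ for the real class and $S=(1+\tilde Y\xi_0)/2$ for the binary class.

Both $2Y-1$ and $\tilde Y$ are fair signs independent of $X$. So the population belongs to the stated class, with $\beta_0=\gamma_0=0$. Up to a factor $1/2$, we have $u=\tilde Y(\xi_0,\Gamma v)$. By symmetry of the multipliers, $E(XX^T)$ and $E(uu^T)$ are block diagonal, and
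\[
E(vv^T)\succeq m^{-1}\sum_{j=0}^mc_jc_j^T\succeq I/m .
\]
This gives (i), and $\theta<1$ gives (ii). The pair $(S,X)$ is a function of at most $2m^L(2J)^{L+1}$ equally likely outcomes. For bounded $L$ and fixed $\eta$, the input can thus be written down in polynomial time.

The first coordinate of $\psi$ is $2(2Y-1)=2\tilde Y\zeta$. The other coordinates have total second moment at most $4m(m+1)K^{2J}/\Gamma^2\le4\delta$. In particular, $4\le V_0\le4(1+\delta)$. The first coordinate of $Bu$ is $2\tilde Yz$, where
\[
z=x_0+\xi_0y+\sum_{l=1}^L\xi_lx_{j_l}.
\]
As $B$ varies, $y$ ranges over $\mathbb R$ and $(x_0,x)$ ranges over $\mathcal N$. The sign $\zeta$ is independent of $(S,X,z)$, so
\begin{equation}\label{first}
E\{(\pi^{-1}-1)\|\psi-Bu\|^2\}\ge4\Psi,\qquad\Psi=E\{(\pi^{-1}-1)\bar r(z)^2\},
\end{equation}
where $\bar r(z)=(1-2\theta z+z^2)^{1/2}$. The function $\bar r$ is convex, and $\bar r(z)\ge|1-|z||$.

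\begin{lemma}\label{l4}
Let $\nu=(1-\eta)(1-e^{-Lk^*/m})$. If $L=1$, one may instead take $\nu=\min\{k^*/m,\,1/(2J)\}$.
\begin{enumerate}[(a)]
\item If $H$ has an exact cover of size $k$ and $\rho\ge Lk/m+\Delta$, then $V^*(\rho)\le(1+\eta)V_0$.
\item If $\rho\le\nu-\Delta$, then $V^*(\rho)\ge(1-7\eta)V_0/\rho$ for the real class, and $V^*(\rho)\ge\{(1-9\eta)/\rho-1\}V_0$ for the binary class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $y=0$ and $x_0=1$, let $x$ be the indicator of the exact cover, and set the other rows of $B$ to zero. Then $\Pr(z\ne1)\le Lk/m$. Since $z-1$ is a multiple of $K>2$, the event $\{z\ne1\}$ equals $\{|z|\ne1\}$. It is therefore determined by $\|Bu\|$, and so by $(S,X)$. Set $\pi=1$ on this event and $\pi=\Delta$ elsewhere. As $\bar r(1)^2=2\delta$, we get $W(\pi)\le(8\delta+4\delta)/\Delta=4\eta\le\eta V_0$.

(b) Fix any design and any $B$. For every event $\mathcal E$, the Cauchy--Schwarz inequality gives
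\begin{equation}\label{cs}
E\{(\pi^{-1}-1)\one_{\mathcal E}\}\ge\Pr(\mathcal E)^2/\rho-\Pr(\mathcal E).
\end{equation}

\emph{Case 1: $|x_0|>\eta$.} We claim that $\Pr(|z|\ge U)\ge\nu$. Since $Hx=x_0\one$, the set $\mathcal C=\{j:|x_j|\ge|x_0|/m\}$ is a cover, and so $|\mathcal C|\ge k^*$. With probability at least $1-e^{-Lk^*/m}$, some $j_l$ lies in $\mathcal C$. Distinct values of that $\xi_l$ then give values of $z$ at least $K\eta/m\ge2U$ apart. At most one of the $2J$ values gives $|z|<U$, which proves the claim for the first choice of $\nu$.

Now let $L=1$. If $|y|\max|\xi_0|\ge U$, then one of the two values of $\xi_0$ of largest modulus gives $|z|\ge U$, whatever the other variables are. This has probability at least $1/(2J)$. Otherwise $|z|\ge(K/m-1)|x_0|-U\ge U$ whenever $j_1\in\mathcal C$. This proves the claim for the second choice of $\nu$.

Since $\nu\ge\rho+\Delta$, inequality \eqref{cs} now gives $\Psi\ge(U-1)^2\Delta^2/\rho=1/\rho$.

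\emph{Case 2: $|x_0|\le\eta$.} Call one of the $L+1$ random terms of $z$ \emph{large} if its modulus exceeds $\eta/(L+1)$. Consider a term whose multiplier is uniform on $\Xi$, and fix all the variables except this multiplier. Suppose that two multipliers of different moduli both make the term large. The two values of $z$ then differ by more than $(K-1)\eta/(L+1)\ge2U$. Hence
\begin{equation}\label{anti}
\Pr(\text{the term is large and }|z|<U\mid\text{the other variables})\le1/J .
\end{equation}

For the real class, a union bound shows that, with probability at least $1-\eta$, either $|z|\le2\eta$ or $|z|\ge U\ge2$. In both cases $\bar r(z)\ge1-2\eta$. By \eqref{cs},
\[
\Psi\ge(1-2\eta)^2(1-\eta)^2/\rho-1\ge(1-6\eta)/\rho-1 .
\]

For the binary class, let $z_\pm$ be the values of $z$ at $\xi_0=\pm1$, and put $\omega=1-2\eta$. Apply \eqref{anti} to both signs and all $l\ge1$. With probability at least $\omega$, either $|z_++z_-|/2\le2\eta$ or both $|z_\pm|\ge2$. In both cases $\bar r(z_+)+\bar r(z_-)\ge2\omega$, by convexity in the first case. The function $\phi_\lambda$ is concave and nondecreasing and vanishes at zero, so it is subadditive. Also $\phi_\lambda(r)\ge2\lambda r-r^2$. By \eqref{phi},
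\[
\Psi\ge\tfrac12\omega\,\phi_\lambda(2\omega)-\lambda^2\rho\ge2\omega^2\lambda-2-\lambda^2\rho .
\]
At $\lambda=\omega^2/\rho$, this is at least $(1-8\eta)/\rho-2$.

The bounds of Case 2 thus hold for every design and every $B$. Combining them with \eqref{first} and $V_0\ge4\ge(1-\eta)V_0$ proves (b).
\end{proof}

We also need the reduction of \citet{ly}. We recall it in order to record the bound on $m/k$.

\begin{lemma}\label{l5}
For every $\chi\ge1$ there is a constant $C_\chi$ such that, given $H$ and $k$ with $m\le C_\chi k$, it is NP-hard to distinguish matrices with an exact cover of size $k$ from matrices with $k^*>\chi k$.
\end{lemma}

\begin{proof}
A Label Cover instance consists of a bipartite graph, an alphabet $\Omega$, and a map $\varpi_e:\Omega\to\Omega$ for each edge $e=(v,v')$. Labels $a$ at $v$ and $a'$ at $v'$ satisfy $e$ if $\varpi_e(a)=a'$. For every $\eps'>0$ there is a fixed alphabet for which it is NP-hard to tell whether all edges, or at most an $\eps'$ fraction, can be satisfied. This holds on biregular graphs \citep{almss,raz,feige}. Copying vertices equalizes the two sides without changing the value, so we may assume that the graph is regular. Let $k$ be its number of vertices.

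Create a column for each pair of a vertex and a label, so that $m=|\Omega|k$. Create a row $(e,A)$ for each edge $e=(v,v')$ and each $A\subseteq\Omega$. Column $(v,a)$ covers this row if $\varpi_e(a)\in A$, and column $(v',a')$ covers it if $a'\notin A$. A satisfying labeling gives an exact cover of size $k$.

Conversely, a cover of size at most $\chi k$ gives each vertex a list of labels. Taking $A$ to be the list of $v'$ shows that every edge is satisfied by some pair of listed labels. By regularity and Markov's inequality, at least half of the edges have both lists of size at most $4\chi$. Random labels from the lists therefore satisfy an expected fraction of at least $1/(32\chi^2)$. Choose $\eps'$ smaller than this.
\end{proof}

To prove the theorem, put $\eta=\Delta=\eps/10$ and choose $\chi\ge1$ with $e^{-\chi\eps/4}\le\eta$. Take an instance from Lemma \ref{l5}, and add zero columns if necessary until $m\ge2k/\eps$. Put $L=\lfloor\eps m/(2k)\rfloor$. Then $L$ is bounded by a constant depending only on $\eps$, and $\eps/4\le Lk/m\le\eps/2$.

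If there is an exact cover of size $k$, Lemma \ref{l4}(a) gives case (a) of the theorem. If $k^*>\chi k$, then $\nu\ge1-2\eta$, and Lemma \ref{l4}(b) gives case (b) for $\rho\le1-3\eta$. For larger $\rho$, use $V^*(\rho)\ge V_0\ge(1-3\eta)V_0/\rho$. \qed

\subsection*{Proof of Theorem \ref{t4} (Vanishing Sampling Fraction)}

Deciding whether a graph has a clique of size $k_0$ is NP-hard, and is $\mathrm W[1]$-hard with parameter $k_0$ \citep{df}. We use a standard encoding with $k_0$ slots. Create one marker row for each slot and one for each unordered pair of slots, so that there are $k=k_0+\binom{k_0}2$ marker rows. Create also a row $(s,s',v)$ for each ordered pair of distinct slots and each vertex $v$. There are two kinds of columns.
\begin{itemize}
\item Column $(s,v)$ covers the marker of $s$ and the rows $(s,s',v)$ for all $s'\ne s$.
\item For $s<s'$ and adjacent $v,v'$, column $(s,s',v,v')$ covers the marker of $\{s,s'\}$, the rows $(s,s',\bar v)$ with $\bar v\ne v$, and the rows $(s',s,\bar v)$ with $\bar v\ne v'$.
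\end{itemize}
A clique gives an exact cover of size $k$. A cover of size at most $k$ has exactly one column per marker. If it contains $(s,s',v,v')$, it must then contain $(s,v)$ and $(s',v')$, so it describes a clique. Thus $k^*\ge k+1$ when there is no clique.

Use the real class with $L=1$ and $\eta=\eps/10$, so that $J$ depends only on $\eps$. Add zero columns until they make up at least half of all columns and $m\ge2J(k+1)$. Put
\[
\Delta=1/(2m),\qquad\rho=(k+1/2)/m .
\]
If there is a clique, Lemma \ref{l4}(a) applies. Otherwise the second choice of $\nu$ is at least $(k+1)/m=\rho+\Delta$, and Lemma \ref{l4}(b) applies. This gives the required gap, and $\rho\le1/(2J)\le1/4$.

We have $d=1+\dim\mathcal N\in[m/2,m+2]$, so $\rho d\le3k$. Every cell has $p_i\ge1/(8J^2m)$, and $p_ih_i\le1$ because $p_iu_iu_i^T\preceq E(uu^T)$. Hence $\max_ih_i\le Cd$ with $C=16J^2$. By \eqref{tau}, $\tau\le3Ck$, which proves (b). For (a), add enough zero columns that also $3k\le(m/2)^{1-a}$. The size remains polynomial, and $\rho\le3k/d\le d^{-a}$. \qed

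\subsection*{Proof of Theorem \ref{t5} (Exact Optimization)}

It is NP-hard to decide whether an $m\times m$ matrix $H$ with three ones in each row and column has an exact cover \citep{gonzalez}. We may assume that $m$ is large. We may also assume $\ker H\ne\{0\}$, since the indicator $x$ of an exact cover gives $3x-\one\in\ker H$.

Use the binary construction with the following changes. Let $c_1^T,\dots,c_m^T$ be the rows of an orthogonal basis matrix of $\ker H$, scaled as before, and let $v=c_j$ for a single uniform index $j$. Put $\delta=m^{-8}$, $\theta=1-\delta$, $\Gamma=m^9$ and $\rho=1/(4m^2)$. Every cell has probability at least $1/(4m)$, so $\tau\le1/m$. The bound $4\delta$ on the other coordinates of $\psi$ and inequality \eqref{first} hold as before. Now
\[
\bar r(z)^2=1-\theta^2+\theta^2e^2,\qquad e=1-z/\theta=x_j+y\xi_0,
\]
where, after reparametrization, $y$ ranges over $\mathbb R$ and $x$ over the solutions of $Hx=3\cdot\one$. Summing the rows gives $Ee=1$.

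Suppose there is an exact cover. Let $x$ be three times its indicator and let $y=0$, so that $Ee^2=3$. The value $x_j$ is determined by $|z|=\theta|1-x_j|$, and hence by $(S,X)$. The design $\pi=\rho\{(1-\sqrt\delta)x_j+\sqrt\delta\}$ gives
\[
W^*(\rho)\le4\Big\{\frac1{\rho(1-\sqrt\delta)}-3\Big\}+\frac{12\sqrt\delta}\rho=4(1/\rho-3)+O(m^{-2}).
\]

Suppose there is no exact cover, and fix $x$ and $y$. Put $\omega=E\max(-e,0)$, so that $E|e|=1+2\omega$. Every value of $e$ is at least $-2m\omega$, that is, $x_j-|y|\ge-2m\omega$ for all $j$. The equation of a row containing column $j$ then gives $x_j+|y|\le3+4m\omega$. Let $\mathrm{dist}(e)$ be the distance from $e$ to $\{0,3\}$. On $[-2m\omega,3+4m\omega]$ we have
\[
e(3-e)\ge\mathrm{dist}(e)-16m\omega-16m^2\omega^2 .
\]
By the Cauchy--Schwarz inequality and $4/\rho=16m^2$, every design satisfies
\[
E\{(\pi^{-1}-1)e^2\}\ge(1+2\omega)^2/\rho-3+E\{e(3-e)\}\ge1/\rho-3+E\,\mathrm{dist}(e).
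\]

Some value of $e$ has $\mathrm{dist}(e)\ge1/4$. To see this, suppose that all the $x_j\pm y$ are at distance less than $1/4$ from $\{0,3\}$. If $|y|\ge1/4$, then $x_j+y$ and $x_j-y$ are near different points. Every $x_j$ then exceeds $5/4$, which contradicts the row sums. If $|y|<1/4$, they are near the same point. Every $x_j$ is then within $1/4$ of $\{0,3\}$, and rounding gives an exact cover. This is again a contradiction.

Thus $E\,\mathrm{dist}(e)\ge1/(8m)$, and
\[
W^*(\rho)\ge4\theta^2\{1/\rho-3+1/(8m)\}=4(1/\rho-3)+1/(2m)-O(m^{-6}).
\]
Since $V^*(\rho)\le V_0/\rho\le17m^2$, an algorithm with ratio $1+1/(40m^3)$ separates the two cases for large $m$. \qed

\end{document}
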